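# Contextual Multi-armed Bandit Algorithm for a Semiparametric Reward Model with an Unrestricted Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semiparametric contextual multi-armed bandit (MAB) problem, a reward is the sum of a linear function of the context, an error, and a baseline $\nu(t)$ common to all arms. Existing regret bounds for changing contexts need a known bound on the baseline and pay for that bound in every round. This paper proposes an algorithm that needs no assumption on the baseline. Suppose there are $N$ arms, adaptively chosen $d$-dimensional contexts and unknown error variances $\sigma(t)^2$. Up to logarithmic factors and an additive polynomial in $d$, the regret is with high probability at most
$$\min_{S\subseteq\{1,\dots,T\}}\Big\{|S|+\Big(D^*\sum_{t\notin S}\big(\nu(t)^2+\sigma(t)^2\big)\Big)^{1/2}\Big\},\qquad D^*=\min\Big\{d^2,\ d\sqrt{\min(N,d)\log(eN)}\Big\}.$$
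For a bounded baseline and polynomially many arms, the leading term is $\min(N,d)^{1/4}\sqrt{dT}$, compared with $d^{3/2}\sqrt T$ in Kim and Paik (2019) and $d\sqrt T$ in Krishnamurthy et al. (2018). We also prove a lower bound for every prescribed sequence of baseline sizes. It matches the leading terms for all $N$ when the baseline is bounded, and for all baselines when $N\ge 2^d$.

**Keywords:** Contextual multi-armed bandit algorithm · Semiparametric model · Unbounded baseline · Variance-dependent regret

## 1 Introduction

In a contextual MAB problem, a learner repeatedly sees a feature vector for each of several arms, pulls one arm, and observes the reward of that arm alone. Linear reward models make the problem tractable, but they attribute all systematic variation of the reward to the recorded features.

A news website illustrates the difficulty. The time that a visitor spends on the site depends partly on the recommended article. It depends much more on the visitor's schedule and on the events of the day. The semiparametric model collects such effects in a baseline, which may change arbitrarily over time but does not depend on the arm. The baseline may be negligible for most visits and enormous for a few.

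Kim and Paik (2019) proved that a Thompson sampling (TS) algorithm has regret $\tilde O(d^{3/2}\sqrt T)$ in this model, and Krishnamurthy et al. (2018) obtained $\tilde O(d\sqrt T)$ by action elimination. Both assume $|\nu(t)|\le1$. Rescaling extends their results to a larger known bound, but multiplies the regret by that bound. A single round with $|\nu(t)|=\sqrt T$ then makes the guarantees vacuous. They also do not improve when the baseline is usually small or when there are few arms.

In this paper, we remove the assumption on the baseline and sharpen the dependence on the dimension at the same time. Our main contributions are as follows.

- We propose an algorithm whose regret depends on the realized baselines and error variances, none of which it is told. Any set of rounds, chosen in hindsight, can be exempted at about unit cost per round.
- Under the assumptions of Kim and Paik (2019), the leading term is $\tilde O(\sqrt{D^*T})$. This is the optimal order for every $N$, even with no baseline. The same coefficient $D^*$ applies when $T$ is replaced by the unknown total of squared baselines and variances.
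- If only $\sum_t|\nu(t)|^p\le T$ for an unknown $p\in(0,2]$, the regret has order $T^{2/(2+p)}$, and this exponent is optimal.
- We prove a lower bound for every sequence of baseline sizes.

The simplest version of the algorithm takes $O(Nd^2)$ operations per round and has $d^2$ in place of $D^*$. The version that attains $D^*$ is in general not polynomial-time.

## 2 Preliminaries

We first fix notation and review the results for linear rewards that serve as benchmarks. Write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^TAx}$, and let $A^+$ be the pseudo-inverse of $A$. The symbol $\lesssim$ hides universal constants. The symbol $\tilde O$ also hides powers of $\log(dT/\delta)$. Throughout, $N,T\ge2$, $\kappa=\min(N,d)$, and
$$D^*=\min\big\{d^2,\ d\sqrt{\kappa\log(eN)}\big\}.$$

At time $t$, the learner sees contexts $b_1(t),\dots,b_N(t)\in\mathbb R^d$, pulls arm $a(t)$, and observes $r_{a(t)}(t)$. In the linear model, $r_i(t)$ has mean $b_i(t)^T\mu$ for an unknown $\mu$. The regret is
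$$R(T)=\sum_{t=1}^T\Big\{\max_i b_i(t)^T\mu-b_{a(t)}(t)^T\mu\Big\}.$$

For contexts that may depend on the past, Abbasi-Yadkori et al. (2011) obtained $\tilde O(d\sqrt T)$ and Foster and Rakhlin (2020) obtained $\tilde O(\sqrt{NdT})$. Jin (2026) showed that for standard Gaussian errors and $T\ge d^2$, the minimax regret is $\sqrt{D^*T}$ up to logarithmic factors. The algorithm of that paper enumerates short lists of "repairs" to a ridge estimator and is not polynomial-time.

Other work replaces $T$ by a total variance $\Lambda$. Zhao et al. (2023) proved $\tilde O(d\sqrt\Lambda+d)$, where $\Lambda$ sums the unknown variances of the pulled arms. Di et al. (2024) proved an analogue for dueling bandits. He and Gu (2025) showed that $d\sqrt\Lambda$ is necessary for prescribed bounded variance sequences with exponentially many arms. For few arms, Jia et al. (2024) obtained a leading term that specializes to $\tilde O(\sqrt{Nd\Lambda})$, provided each variance is announced before its round.

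## 3 Semiparametric contextual MAB

### 3.1 Semiparametric additive reward model

Let $\mathcal F_{t-1}$ contain everything that happened before time $t$, together with the contexts and the baseline at time $t$. The rewards are
$$r_i(t)=\nu(t)+b_i(t)^T\mu+\eta_i(t),\qquad \|b_i(t)\|_2\le1,\quad\|\mu\|_2\le1. \tag{1}$$
The contexts and the baseline may be chosen by an adversary who knows $\mu$ and the past. The learner does not observe $\nu(t)$, which may be any real number. The baseline does not affect the ranking of the arms, so $R(T)$ is defined as before.

Given $\mathcal F_{t-1}$, the errors are independent of the learner's random draws at time $t$ and satisfy
$$\mathbb E[\exp(\lambda\eta_i(t))\mid\mathcal F_{t-1}]\le\exp(\lambda^2/2)\qquad\text{for all }\lambda\in\mathbb R. \tag{2}$$
These are the assumptions of Kim and Paik (2019) without $|\nu(t)|\le1$. If the errors are $R$-sub-Gaussian for a known $R>1$, one divides the rewards by $R$. This multiplies all terms of Theorem 4.1 except the first by $R$.

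Define
$$\sigma(t)^2=\max_i\mathbb E[\eta_i(t)^2\mid\mathcal F_{t-1}]\le1,\qquad \mathcal V(S)=\sum_{t\in[T]\setminus S}\big(\nu(t)^2+\sigma(t)^2\big).$$
An error that is common to all arms can be counted as part of $\nu(t)$, and then needs no moment condition.

### 3.2 Related work

Greenewald et al. (2017) removed the baseline by randomizing between a base action and one other action, with constrained probabilities. Krishnamurthy et al. (2018) and Kim and Paik (2019) regressed the reward on centered contexts. The former also noted that agnostic methods give $\tilde O(\sqrt{NdT})$. The best previous rate that we know for (1) with changing contexts and a bounded baseline is therefore $\tilde O(\sqrt{\kappa dT})$.

Kirschner and Krause (2021) reduced confounded rewards to pairwise comparisons, assuming a bound on the baseline or on its increments. Kim, Kim and Oh (2025) obtained $\tilde O(\sqrt{dT\log N})$ for fixed contexts and a bounded baseline.

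Our method borrows the following devices.

- The elimination rule is adapted from Krishnamurthy et al. (2018), and the fair coin between two arms is as in Kirschner and Krause (2021).
- Optimal design relative to a reference arm is from Kim, Kim and Oh (2025).
- Weighting observations by inverse uncertainty is from He et al. (2022), and bounded score functions go back to Huber (1964).
- Repair lists, and the hidden-arm construction in our lower bound, are due to Jin (2026).
- Two updates are the least-mean-squares rule (Cesa-Bianchi et al., 1996) and a form of the Prod rule (Cesa-Bianchi et al., 2007).

## 4 Proposed method

The main new ingredient is a chain of nested elimination levels, sampled at geometrically increasing rates. The rarest level collects so little noise that its confidence intervals are valid. Later levels collect more noise and their estimators need repairs. Each level finds its repairs from the exploration done by the preceding level. A smooth truncation of the rewards, with a threshold that grows according to the data, handles large baselines.

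### 4.1 Proposed algorithm

The inputs are $d,N,T$, a confidence level $\delta\in(0,1)$, and an integer depth $J\ge0$. Put $M=2^J$. We call $J$ *admissible* if $J=0$ or $M^2\kappa\log(eN)\le d^2$. Define
$$D=\frac{d^2}{M},\qquad H=M\kappa\log(eN)\,I(J\ge1),\qquad L=\log\frac{10dT^2}{\delta},\qquad \pi_k=\frac{2^k}{2M-1}\quad(0\le k\le J).$$
For admissible $J$ we have $M\le d$ and $H\le D$. The largest admissible $J$ gives $D\le2D^*$.

The algorithm runs in epochs. Each epoch has a budget $Q$, which determines
$$\tau=\max\big\{(Q/D)^{1/4},\,Q^{1/6}\big\},\qquad \gamma=c_1\sqrt{QL/M}.$$
The first budget is $Q_0=c_2d^2ML^3$. Here $c_1=1000$, and $c_2$ is a sufficiently large universal constant. Let $\psi$ be the odd function with
$$\psi'(u)=\min\{1,(2-|u|/\tau)_+\}.$$
Thus $\psi(u)=u$ on $[-\tau,\tau]$, $|\psi|\le3\tau/2$, and $\psi'$ is $(1/\tau)$-Lipschitz. We often omit the time index. We use the convention $0/0=0$ and break ties by a fixed rule.

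---

**Algorithm 1.** Set $Q=Q_0$. At the start of every epoch, set $\vartheta=0$ and, for all $k$, set $B_k=I_d$, $y_k=0$, $C_k=0$. In round $t$:

1. Let $A_{-1}=[N]$. For $k=0,\dots,J$:
   - Compute $\hat\mu_k$, which is $B_0^{-1}y_0$ for $k=0$ and is given by (3) for $k\ge1$.
   - Take $j_k\in\arg\max_{i\in A_{k-1}}b_i^T\hat\mu_k$ and
   $$A_k=\big\{i\in A_{k-1}:(b_{j_k}-b_i)^T\hat\mu_k\le2\gamma\|b_i-b_{j_k}\|_{B_k^{-1}}\big\}.$$
   - Let $w_k=\max_{i\in A_k}\|b_i-b_{j_k}\|_{B_k^{-1}}$, attained at $i_k$. Put $x_{k,i}=(b_i-b_{j_k})/2$.
   - If $k=J$, let $p_k$ be the point mass at $i_k$. Otherwise let $p_k$ be the equal mixture of this point mass and an optimal design for $\{x_{k,i}\}_{i\in A_k}$ (Lemma A.2). Put $\Sigma_k=\sum_ip_k(i)x_{k,i}x_{k,i}^T$.
2. Draw $k(t)\sim\pi$, then $i(t)\sim p_{k(t)}$, then a uniform sign $s$. Pull $i(t)$ if $s=1$, and $j_{k(t)}$ otherwise.
3. Put $u=r_{a(t)}(t)-b_{j_0}^T\vartheta$, $Y=s\psi(u)$ and $x=x_{k(t),i(t)}$. For $k=k(t)$ only, put $g=x/\|x\|_{B_k^{-1}}$ and update
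$$B_k\leftarrow B_k+\psi'(u)gx^T,\qquad y_k\leftarrow y_k+gY,\qquad C_k\leftarrow C_k+Y^2.$$
4. Replace $\vartheta$ by the projection of $\vartheta+\psi(u)b_{j_0}$ onto the unit ball. Apply (5) at every level $k\ge1$.
5. If $C_k>\pi_kQ$ for some $k$, double $Q$ and start a new epoch.

---

It remains to define the estimator at a level $k\ge1$. A *candidate* $f$ consists of a list of fewer than $2^k$ triples $(t',i,j)\in[T]\times[N]^2$, called repairs, and a stake
$$\lambda_f\in\Big\{\frac{\pi_{k-1}}{50\kappa\tau l}:\ l\in[T]\Big\}.$$
At time $t$, the candidate predicts $\theta_f=B_k^{-1}(y_k+o_f)$. Here $o_f$ is the sum of the vectors
$$\gamma\,\frac{b_i(t')-b_j(t')}{\|b_i(t')-b_j(t')\|_{B_k(t')^{-1}}}$$
over its repairs with $t'\le t$ in the current epoch, and $B_k(t')$ is the matrix at the start of round $t'$.

Each candidate has a wealth $W_f$, equal to $1$ at the start of the epoch. Let $q$ be the probability vector with $q_f\propto W_f\lambda_f$. We define
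$$\phi(v)=\max_{i,j\in A_{k-1}}\big\{(b_i-b_j)^Tv-\gamma\|b_i-b_j\|_{B_k^{-1}}\big\},\qquad \hat\mu_k\in\arg\min_{\|\theta\|_2\le1}\sum_fq_f\,\phi(\theta_f-\theta). \tag{3}$$
The function $\phi$ is convex and nonnegative. By first-order optimality, there are subgradients $z_f\in\partial\phi(\theta_f-\hat\mu_k)$ whose mean $\bar z=\sum_fq_fz_f$ satisfies
$$\bar z^T(\theta-\hat\mu_k)\le0\qquad\text{whenever }\|\theta\|_2\le1. \tag{4}$$
We replace each $z_f$ by its $q$-average over the candidates with the same prediction. This preserves the subgradient property and $\bar z$, and makes $z_f$ depend on $f$ only through $\theta_f$. After the reward is seen, the wealth is updated by
$$W_f\leftarrow W_f(1+\lambda_fX_f),\qquad X_f=(z_f-\bar z)^T(\tilde\mu_k-\hat\mu_k),\qquad \tilde\mu_k=\frac{I(k(t)=k-1)}{\pi_{k-1}}\Sigma_{k-1}^+xY. \tag{5}$$
Appendix B.3 shows that wealth stays positive.

The next theorem is our main result.

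**Theorem 4.1.** *Assume (1) and (2), and let $J$ be admissible. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $S\subseteq[T]$,*
$$R(T)\lesssim(J+1)L^{3/2}\Big\{\sqrt{D\,\mathcal V(S)}+|S|+\sqrt D\,|S|^{3/4}+d^2L^{3/2}+H^{5/4}\Big\}.$$

Since $\sqrt D|S|^{3/4}\le|S|+D^2$ and $d,H\le D$, the largest admissible depth gives the bound in the abstract, with additive term $\tilde O(D^2)$. We note three special cases.

*Bounded baseline.* If $|\nu(t)|\le1$, take $S=\emptyset$ and the largest admissible depth. For $N$ polynomial in $dT$, we get
$$R(T)=\tilde O\Big(\kappa^{1/4}\sqrt{d\,\mathcal V(\emptyset)}+d^2\Big),\qquad \mathcal V(\emptyset)\le2T.$$
Even when $\mathcal V(\emptyset)$ has order $T$, the leading term is smaller than the bound of Kim and Paik (2019) by a factor of at least $d^{3/4}$. It is smaller than $\sqrt{\kappa dT}$ by a factor $\kappa^{1/4}$.

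*Depth zero.* For $J=0$ there are no candidates and no designs, a round costs $O(Nd^2)$ operations, and $D=d^2$. If $|\nu(t)|\le1$, the theorem and the trivial bound $R(T)\le2T$ give $R(T)\lesssim dL^{3/2}\sqrt T$.

*Heavy baselines.* For $p\in(0,2]$, let $G_p=\sum_t|\nu(t)|^p$ and $a=(G_p/D)^{1/(2+p)}$. The set $S=\{t:|\nu(t)|>a\}$ satisfies $|S|\le G_pa^{-p}$ and $\sum_{t\notin S}\nu(t)^2\le G_pa^{2-p}$. Hence, for all $p$ at once,
$$R(T)=\tilde O\Big(D^{\frac p{2+p}}G_p^{\frac2{2+p}}+\sqrt{D\textstyle\sum_t\sigma(t)^2}+D^2\Big). \tag{6}$$

Theorem 4.1 rests on a guarantee for the estimators. For each arm $a$, let $u_a=r_a(t)-b_{j_0}^T\vartheta$. Put
$$h_t=\max_{i,j\in A_0}(b_i-b_j)^T\mu,\qquad v_t=h_t^2+\max_{a\in A_0}\mathbb E[\psi(u_a)^2\mid\mathcal F_{t-1}].$$

**Theorem 4.2.** *Under the same assumptions, with probability at least $1-\delta$, the following holds in every epoch and at every level $k$. There are numbers $\mathcal E_k(t)\ge0$, with $\mathcal E_0(t)=0$, such that*
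$$|(b_i-b_j)^T(\hat\mu_k-\mu)|\le2\gamma\|b_i-b_j\|_{B_k^{-1}}+\mathcal E_k(t)\qquad\text{for all }i,j\in A_{k-1}, \tag{7}$$
$$\sum_t\mathcal E_k(t)\lesssim\sqrt{HLV}+HL\tau+\sqrt{DQ},\qquad\text{where }V=\sum_tv_t. \tag{8}$$
*Both sums run over the epoch.*

### 4.2 A sketch of proof for Theorem 4.2

Consider an oracle that knows $\mu$ and repairs the level-$k$ regression whenever some difference of arms is mispredicted by more than $\gamma\|b_i-b_j\|_{B_k^{-1}}$. Each repair lowers the squared estimation error, measured in the $B_k$-norm, by at least $\gamma^2$. The observations raise it by only $O(\pi_kQL)$ in total. This amount does not involve $d$, because $\|g\|_{B_k^{-1}}\le1$. The oracle therefore makes fewer than $2^k$ repairs, and some candidate copies it.

The update (5) keeps the total wealth constant. Apart from truncation effects, the expected payoff of the oracle's candidate is at least $\mathcal E_k(t)$. The sum of these errors is thus limited by two quantities. One is the logarithm of the number of candidates, of order $2^kL\log(eN)$. The other is the total second moment of the payoffs, of order $\kappa V/\pi_{k-1}$. Their product has order $HLV$ at every level, which gives the first term of (8). The full proof is in Appendix B, and Theorem 4.1 is proved in Appendix C.

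## 5 Lower bound

**Theorem 5.1.** *Let $\rho_1,\dots,\rho_T\ge0$ be given. For every algorithm, even one that knows these numbers, there is an instance of (1) with zero errors, a deterministic baseline satisfying $|\nu(t)|\le\rho_t$, and adaptive contexts, on which*
$$\mathbb E R(T)\gtrsim\frac1{\log^{5/4}(2dT)}\min_{S\subseteq[T]}\Big\{\Big(D^*\sum_{t\notin S}\rho_t^2\Big)^{1/2}+\frac{\sqrt{D^*}}d|S|\Big\}.$$

The proof is in Appendix D. Up to logarithmic factors and additive polynomials in $d$, it shows that Theorem 4.1 is optimal in the following cases.

- If $N\ge2^d$, then $D^*$ has order $d^2$, and the bounds match for every sequence $(\rho_t)$.
- If $\rho_t\le1$ and $\sum_t\rho_t^2\ge d^2$, the bounds match for every $N$. Indeed, either $|S|$ or $\sum_{t\notin S}\rho_t^2$ is at least $\frac12\sum_t\rho_t^2$, so the minimum is at least $\frac12(D^*\sum_t\rho_t^2)^{1/2}$.

In the remaining cases the leading terms differ by at most $d/\sqrt{D^*}\le\sqrt d$, so the dependence on the baseline sequence and on $T$ is always optimal. For example, take $\rho_t=(T/n)^{1/p}$ in $n=\lfloor T^{2/(2+p)}\rfloor$ rounds and $\rho_t=0$ otherwise. Then $G_p\le T$ and each nonzero $\rho_t$ is at least $\sqrt n$. For fixed $d$ the minimum has order $n$, so the exponent $2/(2+p)$ in (6) cannot be lowered.

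## 6 Concluding remarks

A bound on the baseline is not needed for learning in the semiparametric model. The regret is governed by a trimmed sum of squares of the baseline, and one algorithm adapts to this quantity with the optimal coefficient $D^*$.

Several questions remain. The number of candidates is $(NT)^{O(2^J)}$, so the largest depth is computationally expensive. For small $N$, the coefficient of $|S|$ is determined only within a factor $\sqrt d$. We have not optimized the additive terms, constants or logarithms. In particular, with exponentially many arms and $\mathcal V(\emptyset)$ of order $T$, the bound of Krishnamurthy et al. (2018) for bounded baselines has a smaller logarithmic factor. We report no experiments.

# Appendix

## A Preliminaries

The first lemma is standard. We include its proof to fix the constants.

**Lemma A.1.** *Let $(Z_t)$ be adapted to a filtration, and let $\mathbb E_t$ denote conditional expectation given the past. Each inequality below holds for all partial sums with probability at least $1-e^{-L}$.*

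*(i) If $|Z_t|\le1/2$, then $\sum(Z_t-\mathbb E_tZ_t)\le\sum Z_t^2+L$.*

*(ii) If $0\le Z_t\le a$, then $\sum Z_t\le\frac32\sum\mathbb E_tZ_t+2aL$.*

*(iii) If $0\le Z_t\le a$, then $\sum\mathbb E_tZ_t\le\frac32\sum Z_t+2aL$.*

*Proof.* For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence $\exp\sum(Z_t-Z_t^2-\mathbb E_tZ_t)$ is a supermartingale, and Ville's inequality gives (i). Part (ii) follows in the same way from $e^z\le1+3z/2$ on $[0,1/2]$, applied to $Z_t/(2a)$. Part (iii) follows from (i) applied to $-Z_t/(2a)$. ∎

**Lemma A.2** (Kiefer and Wolfowitz, 1960). *If finitely many vectors $x_i$ span a space of dimension $r$, there is a distribution $p$ such that $\Sigma=\sum_ip(i)x_ix_i^T$ has this space as its range and $\|x_i\|_{\Sigma^+}^2\le r$ for all $i$.*

**Lemma A.3** (Davidson and Szarek, 2001). *For $q\ge K$, all singular values of a $q\times K$ standard Gaussian matrix lie within $\sqrt K+a$ of $\sqrt q$ with probability at least $1-2e^{-a^2/2}$.*

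## B Proof of Theorem 4.2

In Appendices B and C we work on one event. On this event, $|\eta_{a(t)}(t)|\le\sqrt{2L}$ for all $t$, and every application of Lemma A.1 succeeds.

There are at most $T$ epochs, and the budget of an epoch is determined by its index. Membership of round $t$ in a given epoch is $\mathcal F_{t-1}$-measurable, so Lemma A.1 applies to sums over an epoch. In each epoch we use it at most $(J+1)(2T+4)+1$ times. As $J+1\le d$, the event fails with probability at most $(2T+7dT^2)e^{-L}\le\delta$.

Fix an epoch. Sums run over its rounds, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. From the definitions, $Q\ge c_2d^2ML^3$ and $M\le d$, we have for $c_2\ge16^6$
$$\tau\ge16\sqrt L,\qquad \sqrt Q\le\tau^3,\qquad \frac Q{\tau^2}\le\sqrt{DQ},\qquad M\tau^2L\le\frac Q{\sqrt{c_2}},\qquad M\gamma dL\le\frac{c_1Q}{\sqrt{c_2}}. \tag{9}$$
Also $2^k/(2M)\le\pi_k\le2^k/M$. In particular, $Q_k:=\pi_kQ\ge9\tau^2L$.

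### B.1 The effect of truncation

Call a round *regular* if $|\nu(t)|\le\tau/2$, and *irregular* otherwise. On our event,
$$|u-\nu(t)|\le2+\sqrt{2L}\le3\sqrt L\le\tau/4.$$
Thus $\psi'(u)=1$ in regular rounds, and $Y^2\ge\tau^2/16$ in irregular rounds.

The stopping rule gives $C_k\le Q_k+9\tau^2/4\le2Q_k$ throughout the epoch. So at most $32Q_k/\tau^2$ irregular rounds have $k(t)=k$. The total number $n$ of irregular rounds satisfies
$$n\le32Q/\tau^2\le32\sqrt{DQ}. \tag{10}$$

**Lemma B.1.** *Let $\bar Y=\mathbb E[Y\mid\mathcal F_{t-1},k(t),i(t)]$. Then $|\bar Y-\psi'(\nu(t))x^T\mu|\le\epsilon_t$, where $\epsilon_t=e^{-L}$ in regular rounds and $\epsilon_t=3/\tau$ in irregular rounds.*

*Proof.* Write $u_a=\nu+m_a+\eta_a$, where $m_a=b_a^T\mu-b_{j_0}^T\vartheta\in[-2,2]$. We claim that
$$|\mathbb E_t\psi(u_a)-\psi(\nu)-\psi'(\nu)m_a|\le\epsilon_t.$$
By Taylor's theorem, the left side is always at most $\mathbb E_t(m_a+\eta_a)^2/(2\tau)\le3/\tau$. In a regular round it equals $|\mathbb E_t[\psi(u_a)-u_a]|$, which by (2) and (9) is at most
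$$\mathbb E_t(|\eta_a|-\tau/4)_+\le\int_{\tau/4}^\infty2e^{-y^2/2}\,dy\le e^{-L}.$$
Finally, $\bar Y$ is half the difference between the values of $\mathbb E_t\psi(u_a)$ at $a=i(t)$ and $a=j_{k(t)}$. The term $\psi(\nu)$ cancels. ∎

### B.2 The number of repairs

Fix a level $k\ge0$ and write $B=B_k$. The oracle maintains $\theta_*=B^{-1}(y_k+o)$, starting from $o=0$. In round $t$, before the learner's draws, it repeats the following step as long as possible. If some $z=b_i-b_j$ satisfies
$$z^T(\theta_*-\mu)<-\gamma\|z\|_{B^{-1}},$$
it records the repair $(t,i,j)$ and adds $\gamma z/\|z\|_{B^{-1}}$ to $o$.

A repair changes $\|\theta_*-\mu\|_B^2$ by
$$2\gamma z^T(\theta_*-\mu)/\|z\|_{B^{-1}}+\gamma^2\le-\gamma^2.$$
Hence the loop terminates. The resulting $\theta_*$ is $\mathcal F_{t-1}$-measurable and satisfies
$$|(b_i-b_j)^T(\theta_*-\mu)|\le\gamma\|b_i-b_j\|_{B^{-1}}\qquad\text{for all }i,j. \tag{11}$$

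**Lemma B.2.** *The oracle makes fewer than $2^k$ repairs during the epoch.*

*Proof.* Let
$$\Phi=\|\theta_*-\mu\|_B^2+\gamma^2\cdot(\text{number of repairs so far}).$$
Initially $\Phi\le1$, and repairs do not increase $\Phi$. Put $\beta=2^{k/2}\gamma$ and $\omega=\sqrt{Q_kL}\ge1$, so that $\beta\ge c_1\omega$. It suffices to show that $\Phi<\beta^2$ at all times.

In a round with $k(t)=k$, the vector $B(\theta_*-\mu)=y_k+o-B\mu$ increases by $g\zeta$, where $\zeta=Y-\psi'(u)x^T\mu$. The matrix $B$ increases, and $\|g\|_{B^{-1}}\le1$. So $\Phi$ increases by at most $2\alpha\zeta+\zeta^2$, where $\alpha=g^T(\theta_*-\mu)$ is evaluated before the update and satisfies $|\alpha|\le\sqrt\Phi$.

Write $\zeta=(Y-\bar Y)+\Delta$. Since $(Y-\bar Y)^2\le Y^2-2\bar Y(Y-\bar Y)$, the increase is at most
$$(2\alpha-4\bar Y)(Y-\bar Y)+2Y^2+2|\alpha||\Delta|+2\Delta^2. \tag{12}$$

In the rest of this proof, sums run over rounds with $k(t)=k$. By Lemma B.1, $|\Delta|\le\epsilon_t+|\psi'(u)-\psi'(\nu)|$. This is at most $e^{-L}$ in regular rounds and at most $6\sqrt L/\tau$ in irregular rounds. By (9),
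$$\sum|\Delta|\le1+192\sqrt L\,Q_k/\tau^3\le193\,\omega.$$

Let $\tilde\alpha=\alpha I(|\alpha|\le\beta)$. As $|\bar Y|\le2$, we have $|2\tilde\alpha-4\bar Y|\le3\beta$. Apply Lemma A.1(i), with $k(t)$ and $i(t)$ included in the past, to
$$Z_t=I(k(t)=k)\sqrt{L/Q_k}\;\frac{2\tilde\alpha-4\bar Y}{3\beta}\,Y.$$
We have $|Z_t|\le1/2$ because $Q_k\ge9\tau^2L$, and $\sum Z_t^2\le2L$ because $C_k\le2Q_k$. Therefore every partial sum of $(2\tilde\alpha-4\bar Y)(Y-\bar Y)$ is at most $9\beta\omega$.

Suppose that $\Phi<\beta^2$ has held at all times before some update. Then $\tilde\alpha=\alpha$ up to and including that update. Summing (12), the value after the update satisfies
$$\Phi\le1+9\beta\omega+4Q_k+386\beta\omega+2(193\omega)^2\le\beta^2/2,$$
since $c_1=1000$. Induction completes the proof. ∎

For $k=0$ there are no repairs, so $\hat\mu_0=\theta_*$. Then (7) holds with $\mathcal E_0(t)=0$.

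### B.3 Proof of (7) and (8) for $k\ge1$

Define $\mathcal E_k(t)=\phi(\theta_*-\hat\mu_k)$. Then (7) follows from (11) and the definition of $\phi$. To prove (8), write $\pi=\pi_{k-1}$ and $\Sigma=\Sigma_{k-1}$.

**Range of the payoffs.** By Lemma A.2, each $x_{k-1,i}$ with $i\in A_{k-1}$ lies in the range of $\Sigma$ and satisfies $\|x_{k-1,i}\|_{\Sigma^+}^2\le2\kappa$. Every $z_f$ is a convex combination of differences $b_i-b_j$ with $i,j\in A_{k-1}\subseteq A_0$. Hence $z=z_f-\bar z$ lies in the range of $\Sigma$, and
$$\|z\|_{\Sigma^+}\le8\sqrt{2\kappa},\qquad\|z\|_2\le4,\qquad|z^T\mu|\le2h_t. \tag{13}$$
It follows that $|X_f|\le24\kappa\tau/\pi+4\le25\kappa\tau/\pi$. Thus $|\lambda_fX_f|\le1/2$, and wealth stays positive.

Moreover, $\sum_fW_f\lambda_fX_f=0$ by the definition of $\bar z$. The total wealth therefore always equals the number $F$ of candidates, and $F\le T(N^2T+1)^{2^k}$.

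**The oracle's payoff.** Suppose that the oracle's list up to and including round $t$ has fewer than $2^k$ entries. This is an $\mathcal F_{t-1}$-measurable condition. Then some candidates predict $\theta_*$, and they share one subgradient $z_*$, which is $\mathcal F_{t-1}$-measurable. Let $X_t$ be their common payoff. If the condition fails, put $X_t=0$. By Lemma B.2, it never fails on our event.

Let $z=z_*-\bar z$ and $G_t=z^T(\mu-\hat\mu_k)\le8$. By (11) and the subgradient inequality,
$$0=\phi(\theta_*-\mu)\ge\mathcal E_k(t)+z_*^T(\hat\mu_k-\mu).$$
Together with (4) at $\theta=\mu$, this gives $G_t\ge\mathcal E_k(t)\ge0$.

By Lemma B.1 and the Cauchy–Schwarz inequality,
$$|\mathbb E_t[z^T\tilde\mu_k]-\psi'(\nu)z^T\mu|\le\epsilon_t\|z\|_{\Sigma^+}.$$
We also have $\mathbb E_t(z^T\tilde\mu_k)^2\le\|z\|_{\Sigma^+}^2v_t/\pi$ and $(z^T\hat\mu_k)^2\le8h_t^2+16G_t$. With (13), these yield
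$$\mathbb E_tX_t\ge G_t-4I(t\text{ is irregular})-12\sqrt\kappa\,\epsilon_t,\qquad \mathbb E_tX_t^2\le272\kappa v_t/\pi+32G_t. \tag{14}$$

**The wealth bound.** Fix a stake $\lambda$. The candidate with this stake and the oracle's final list receives $X_t$ in every round. Its wealth is at most $F$, so
$$\sum(\lambda X_t-\lambda^2X_t^2)\le\log F.$$
Apply Lemma A.1(i) to $-\lambda X_t$ and Lemma A.1(ii) to $\lambda^2X_t^2$. This gives
$$\lambda\sum\mathbb E_tX_t\le\log F+2L+3\lambda^2\sum\mathbb E_tX_t^2.$$

Now insert (14). We have $96\lambda\le1/2$ and $\log F+2L\lesssim2^kL\log(eN)$. Taking $\lambda=\pi/(50\kappa\tau l)$ and using $2^k/\pi\le4M$, we obtain for every $l\in[T]$
$$\sum G_t\lesssim HL\tau l+\frac V{\tau l}+n+\sqrt\kappa\sum\epsilon_t.$$
By (9) and (10), $\sum\epsilon_t\le1+96Q/\tau^3\lesssim\sqrt Q$. Since $\kappa\le D$, the last two terms are $O(\sqrt{DQ})$.

Finally, take $l=\max\{1,\lceil\tau^{-1}\sqrt{V/(HL)}\,\rceil\}$. This is at most $T$, because $V\le3T\tau^2$ and $HL\ge3$. Inequality (8) follows. ∎

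## C Proof of Theorem 4.1

The proof has five stages. The first four concern a fixed epoch.

**(a)** We first bound the regret of one round. If $i\in A_{k-1}\setminus A_k$, the elimination rule and (7) give $(b_i-b_{j_k})^T\mu\le\mathcal E_k(t)$. Since $j_k\in A_k$, the best mean in $A_k$ is within $\mathcal E_k(t)$ of the best mean in $A_{k-1}$.

If $i\in A_k$, then $-2\gamma w_k\le(b_i-b_{j_k})^T\hat\mu_k\le0$, so
$$-4\gamma w_k-\mathcal E_k(t)\le(b_i-b_{j_k})^T\mu\le2\gamma w_k+\mathcal E_k(t).$$
The pulled arm belongs to $A_{k(t)}$. Consequently,
$$\max_ib_i^T\mu-b_{a(t)}^T\mu\le3\sum_{k=0}^J\mathcal E_k(t)+6\gamma w_{k(t)},\qquad h_t\le6\gamma w_0. \tag{15}$$

**(b)** We next bound the widths.

**Proposition C.1.** *For each $k$,*
$$\sum_{t\text{ regular}}\pi_kw_k\le32dL,\qquad\sum_{t\text{ regular}}I(k(t)=k)\,w_k\le52dL.$$

*Proof.* An update raises the largest eigenvalue $\ell$ of $B_k$ by at most $\|x\|_2^2/\|x\|_{B_k^{-1}}\le\sqrt\ell$. So $\sqrt\ell$ rises by at most $1/2$, and $\log\det B_k\le2d\log(1+T/2)\le2dL$.

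The same update multiplies the determinant by $1+\psi'(u)\|x\|_{B_k^{-1}}$. We have $y\le2\log(1+y)$ on $[0,1]$, and $\psi'(u)=1$ in regular rounds. Hence
$$\sum_{t\text{ regular}}I(k(t)=k,\ i(t)=i_k)\,w_k\le8dL.$$
The summands lie in $[0,2]$ and have conditional means at least $\pi_kw_k/2$. Regularity is $\mathcal F_{t-1}$-measurable. Lemma A.1(iii) gives the first claim, and Lemma A.1(ii) then gives the second. ∎

**(c)** We now relate $V$ to the baseline and the errors. Let
$$U_t=\min\{\nu(t)^2,\tau^2\}+\sigma(t)^2,\qquad U=\sum U_t.$$

**Proposition C.2.** *$V\le31U+Q/4$.*

*Proof.* Let $e_t=b_{j_0}^T(\mu-\vartheta)\in[-2,2]$. Step 4 raises $\|\vartheta-\mu\|_2^2$ by at most
$$-2\psi(u)e_t+\psi(u)^2=(\psi(u)-e_t)^2-e_t^2.$$
Hence $\sum e_t^2\le1+\sum(\psi(u)-e_t)^2$.

For $a\in A_0$, we have $u_a-e_t=\nu+(b_a-b_{j_0})^T\mu+\eta_a$. Since $\psi(e_t)=e_t$, we also have $|\psi(u_a)-e_t|\le\min\{|u_a-e_t|,2\tau\}$. Treating $|\nu|\le\tau$ and $|\nu|>\tau$ separately gives
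$$\mathbb E_t(\psi(u_a)-e_t)^2\le4U_t+2h_t^2.$$
This implies $v_t\le2e_t^2+8U_t+5h_t^2$. With Lemma A.1(ii), it also implies
$$\sum e_t^2\le1+6U+3\sum h_t^2+8\tau^2L.$$
Therefore $V\le20U+11\sum h_t^2+18\tau^2L$.

Finally, $h_t\le2$ and $n\le4U/\tau^2$. By (15) and Proposition C.1,
$$\sum h_t^2\le4n+12\gamma\sum_{t\text{ regular}}w_0\le U+768M\gamma dL.$$
The claim follows from (9) when $c_2$ is large enough. ∎

**(d)** We show that the budget is doubled only when it is too small. Suppose that the epoch ends with $C_k>\pi_kQ$. Lemma A.1(ii) gives $C_k\le\frac32\pi_kV+\frac92\tau^2L$. By Proposition C.2 and (9),
$$Q<\tfrac32V+9M\tau^2L\le47U+Q/2,\qquad\text{so}\qquad Q<100U. \tag{16}$$

Whether or not the epoch ends in this way, each irregular round costs at most $2$. Combining (8), (10), (15) and Propositions C.1 and C.2, the regret of the epoch is at most a universal constant times
$$(J+1)\big\{L^{3/2}\sqrt{DQ}+\sqrt{DLU}+HL\tau\big\}. \tag{17}$$

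**(e)** It remains to sum over epochs. This stage is deterministic, so it applies to all $S$ at once. Write $\tau(Q)$ for the threshold at budget $Q$, and put
$$Q^*=\max\big\{Q_0,\ 400\mathcal V(S),\ (400|S|)^2/D,\ (400|S|)^{3/2}\big\}.$$
For $Q\ge Q^*$ we have $|S|\tau(Q)^2\le Q/400$. Therefore
$$\sum_{t=1}^T\big(\min\{\nu(t)^2,\tau(Q)^2\}+\sigma(t)^2\big)\le\mathcal V(S)+2|S|\tau(Q)^2<Q/100. \tag{18}$$

By (16), a budget $Q\ge Q^*$ is never doubled, so all budgets are at most $2Q^*$. Applying this with $S=[T]$ shows that there are $O(L)$ epochs. Applying (18) at $2Q^*$ shows that the values of $U$ over all epochs sum to at most $Q^*$.

Both $\sqrt Q$ and $\tau(Q)$ grow geometrically across epochs. Summing (17), with the Cauchy–Schwarz inequality for the middle term, gives
$$R(T)\lesssim(J+1)\big\{L^{3/2}\sqrt{DQ^*}+HL\,\tau(Q^*)\big\}.$$
Since $H\le D\le Q^*$, we have $H(Q^*/D)^{1/4}\le\sqrt{DQ^*}$. Young's inequality gives $H(Q^*)^{1/6}\le\sqrt{HQ^*}+H^{5/4}$. Lastly,
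$$\sqrt{DQ^*}\lesssim d^2L^{3/2}+\sqrt{D\mathcal V(S)}+|S|+\sqrt D\,|S|^{3/4}.$$
This proves the theorem. ∎

## D Proof of Theorem 5.1

Auxiliary symbols in this appendix are local to it. The next proposition uses the construction of Jin (2026). We give a proof because we need arbitrary noise levels and horizons.

**Proposition D.1.** *There is a universal $c_0\in(0,1)$ with the following property. Consider $n$ rounds with rewards $b_i(t)^T\mu$ plus independent $\mathcal N(0,s^2)$ noise. Let $\mu\sim\mathcal N(0,w^2I_d)$, where $0<w^2\le c_0ds^2/n$. Let the integers $m\ge1$ and $K\ge2$ satisfy $K^m\le N$ and $mK\le c_0d$. Then there is an adaptive rule for choosing contexts in the unit ball under which every algorithm has expected regret at least $nw\sqrt m\,K^{1/4}/3$.*

*Proof.* We may assume that the algorithm is deterministic. Put
$$q=\lfloor d/(2m)\rfloor\ge d/(4m),\qquad\alpha=320K^{1/4}/\sqrt q,\qquad\epsilon=w/(3\sqrt d).$$
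For small $c_0$ we have $\alpha^2\le1/2$. Let $p=\lfloor1/(2\alpha^2)\rfloor\ge1/(4\alpha^2)$. Divide the rounds into at most $p$ phases, each of length at most $\lceil n/p\rceil$.

*Construction.* The extended history consists of the learner's history and all vectors $z_{l,i}$ and indices $I_l$, defined below, from completed phases. Suppose that, given this history, $\mu\sim\mathcal N(\bar\mu,\Gamma^{-1})$ with $\operatorname{tr}\Gamma\le4d/w^2$.

Let the columns of $O$ be orthonormal eigenvectors for the $mq\le d/2$ smallest eigenvalues of $\Gamma$, and put $P=\Gamma^{1/2}O$. Then $\|P\|_{\rm op}^2\le8/w^2$, and $\xi=P^T(\mu-\bar\mu)$ is standard Gaussian. Split $\xi$ into blocks $\xi_1,\dots,\xi_m\in\mathbb R^q$.

For each block, draw $I_l$ uniformly from $[K]$. With fresh standard Gaussian vectors $g_{l,i}$, set
$$z_{l,I_l}=\alpha\xi_l+\sqrt{1-\alpha^2}\,g_{l,I_l},\qquad z_{l,i}=g_{l,i}\quad(i\ne I_l).$$
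We can then write $\xi_l=\alpha z_{l,I_l}+\sqrt{1-\alpha^2}\,\xi_l'$. Given the extended history, all the $z_{l,i}$ and $\xi'_l$ are independent standard Gaussian vectors, independent of the indices.

Let $Z_l$ have columns $z_{l,1},\dots,z_{l,K}$. Call block $l$ *good* if all eigenvalues of $Z_l^TZ_l$ lie in $[3q/4,5q/4]$. By Lemma A.3, this has probability at least $1/2$ for small $c_0$. Put $\tilde z_{l,i}=z_{l,i}$ in good blocks and $\tilde z_{l,i}=0$ otherwise.

Throughout the phase, offer the contexts
$$\epsilon P(\tilde z_{1,i_1}^T,\dots,\tilde z_{m,i_m}^T)^T,\qquad(i_1,\dots,i_m)\in[K]^m,$$
with duplicates if $K^m<N$. Their squared norms are at most $5/9$.

The planted vectors and the rewards are linear Gaussian observations of $\mu$, so the posterior remains Gaussian. A phase adds $\frac{\alpha^2}{1-\alpha^2}PP^T\preceq\frac{\alpha^2}{1-\alpha^2}\Gamma$ to the precision, and each reward adds at most $1/s^2$ to its trace. Hence in all phases
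$$\operatorname{tr}\Gamma\le(1-\alpha^2)^{-p}(d/w^2+n/s^2)\le4d/w^2,$$
as the construction requires.

*The planted indices are hard to find.* Let $\chi=P^T\bar\mu+\sqrt{1-\alpha^2}\,\xi'$, with blocks $\chi_l$. It is independent of the current $Z_l$ and $I_l$. Since $\mathbb E\|\bar\mu\|_2^2\le w^2d$, we have $\mathbb E\|\chi\|_2^2\le9d$. The arm $(i_1,\dots,i_m)$ has mean
$$\epsilon\sum_l\tilde z_{l,i_l}^T(\chi_l+\alpha z_{l,I_l}). \tag{19}$$

Fix a round and a block $l$. Condition on the extended history, on $\xi'$, on all the current matrices, and on all indices except $I_l$. Suppose block $l$ is good.

At most $n/p\le4\alpha^2n$ rewards have been seen so far in the phase. Let $\mathbb P_j$ be their law when $I_l=j$. Let $\mathbb P_0$ be their law when the term $\alpha z_{l,I_l}$ of this block is deleted from (19). For every $i$ we have $\sum_j(z_{l,i}^Tz_{l,j})^2\le(5q/4)^2$. The chain rule gives, for small $c_0$,
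$$\frac1K\sum_{j=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\alpha^2n\cdot\frac{\epsilon^2\alpha^2(5q/4)^2}{2s^2K}\le320^4\,\frac{nw^2}{ds^2}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the pulled arm has $i_l=I_l$ with conditional probability at most $1/K+1/4\le3/4$. So with probability at least $1/8$, block $l$ is good and $i_l\ne I_l$. In that case $(z_{l,I_l}-z_{l,i_l})^Tz_{l,I_l}\ge q/2$.

*Regret.* The bound on the expected maximum of $K$ Gaussian variables gives
$$\sum_l\mathbb E\max_{i,i'}(z_{l,i}-z_{l,i'})^T\chi_l\le2\sqrt{2\log K}\cdot3\sqrt{md}\le9K^{1/4}\sqrt{md}.$$
Compare the pulled arm with $(I_1,\dots,I_m)$ in (19). The expected regret of the round is at least
$$\epsilon\Big(\frac{m\alpha q}{16}-9K^{1/4}\sqrt{md}\Big)\ge\epsilon K^{1/4}\sqrt{md}=\frac{w\sqrt m\,K^{1/4}}3.\qquad∎$$

We now prove Theorem 5.1 in three stages. Let $\rho_{(1)}\ge\dots\ge\rho_{(T)}$ be the ordered values, and put
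$$\Lambda=\max_{n\in[T]}\min\{\rho_{(n)}\sqrt n,\ n/d\}.$$
We may assume $\Lambda>0$. Let $n$ attain the maximum.

**(a)** We let the baseline play the role of the noise. Use the $n$ rounds with the largest $\rho_t$. In all other rounds, set the contexts and the baseline to zero. In the chosen rounds, draw $\nu(t)\sim\mathcal N(0,s^2)$ independently and apply Proposition D.1 with
$$s=\frac{\rho_{(n)}}{\sqrt{2\log(600dT)}},\qquad w=c\min\{s\sqrt{d/n},\ 1/\sqrt d\}.$$

Let $\mathcal B$ be the event that $\|\mu\|_2>1$ or that $|\nu(t)|>\rho_t$ for some $t$. For a small universal $c$, Gaussian tail bounds give $\mathbb P(\mathcal B)\le1/(144d)$. Since $R(T)\le2n\|\mu\|_2$, the Cauchy–Schwarz inequality gives $\mathbb E[R(T)I(\mathcal B)]\le nw/6$.

Hence there is a fixed value of $\mu$, of the baseline sequence and of the random seed of the context rule, outside $\mathcal B$, for which
$$\mathbb ER(T)\ge\frac{nw\sqrt m\,K^{1/4}}6\gtrsim\frac{(dm\sqrt K)^{1/2}\,\Lambda}{\sqrt{\log(2dT)}}.$$

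**(b)** We choose $m$ and $K$. Let $d_0=\lfloor c_0d\rfloor$, and suppose first that $d_0\ge2$. If $N\le d_0$, take $m=1$ and $K=N$. Otherwise take
$$m=\min\{\lfloor\log N/\log d_0\rfloor,\lfloor d_0/2\rfloor\},\qquad K=\lfloor d_0/m\rfloor,$$
so that $m\sqrt K\ge\sqrt{md_0/2}$. Both choices satisfy the conditions of Proposition D.1 and give $dm\sqrt K\gtrsim D^*/\sqrt{\log(2d)}$. Therefore
$$\mathbb ER(T)\gtrsim\sqrt{D^*}\,\Lambda/\log^{3/4}(2dT). \tag{20}$$

If $d_0<2$, then $d$ and $D^*$ are bounded by universal constants. In this case use the contexts $\pm e_1$ and draw $\mu$ uniformly from $\{\pm we_1\}$, with $w=\min\{1,s/(2\sqrt n)\}$. The two laws of the observations have divergence at most $1/2$. So the wrong arm is pulled with probability at least $1/4$ in each round, and the expected regret is at least $nw/2$. Removing $\mathcal B$ as in stage (a) gives (20) again.

**(c)** Let $S$ consist of the $\lfloor d\Lambda\rfloor$ rounds with the largest $\rho_t$. For $j>d\Lambda$, the definition of $\Lambda$ forces $\rho_{(j)}^2\le\Lambda^2/j$. Thus
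$$\Big(\sum_{t\notin S}\rho_t^2\Big)^{1/2}+\frac{|S|}d\le2\Lambda\sqrt{1+\log T}.$$
Combining this with (20) proves the theorem. ∎
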